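# Density, Supply and the Number of Extreme Nondominated Vectors of Minimum Cost Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of extreme nondominated vectors of the Multi-objective Integer Minimum Cost Flow Problem depends on the density of the network and on the total supply, with no restriction on the size of the costs. The classical examples of Zadeh and Ruhe have $2^{\Theta(n)}$ such vectors on $n$ nodes, a number of the order of their supply. We show that neither rate is the worst case. First, for a fixed number $q\ge2$ of objectives and unrestricted supplies and capacities, the maximum over networks with $n$ nodes and $m\ge4n$ arcs, without parallel arcs, is $(m/n)^{\Theta(n)}$. It is therefore $n^{\Theta(n)}$ for dense networks, on which the successive shortest path algorithm may need $n^{\Omega(n)}$ augmentations. Second, for large $n$ and $n^2\le S\le 2^{n^{1/4}}$, there are biobjective transportation problems with at most $n$ nodes, total supply at most $S$ and $S^{\Omega(\log n/\log\log n)}$ extreme nondominated vectors. For every fixed $k$, $O(\log^2S)$ nodes suffice to obtain $S^k$ of them.

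*Keywords:* Multi-objective Minimum Cost Flow; Extreme Nondominated Vectors; Parametric Optimization; Successive Shortest Paths.

## 1. Introduction

In the Multi-objective Integer Minimum Cost Flow Problem (MOIMCF), $q\ge2$ linear costs are minimized over the integer flows of a network. Its extreme nondominated vectors are the unique optima of weighted sums with positive weights. They are the vertices of the frontier of the continuous problem, and they are computed by dichotomic search [2], by parametric programming [14] and in the first phase of the two-phase method [13]. For fixed $q$ they can be listed in output-polynomial time [3], so the difficulty of finding them is governed by their number.

Sedeño-Noda [16] recently gave an exact circulation-based algorithm for the MOIMCF. His experiments single out two parameters that make instances difficult for it: the density of the network and the total supply. We ask what these two parameters can do, in the worst case, to the extreme vectors, which every exact method has to produce.

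Two classical lower bounds are known; see the survey [12]. Zadeh [17] constructed networks on which the successive shortest path algorithm performs $2^{\Theta(n)}$ augmentations, and Ruhe [15] derived from them biobjective instances with $2^{\Theta(n)}$ extreme vectors. Disser and Skutella [7] gave a sparse counter of this kind. These networks are binary counters with a constant number of nodes per bit, and every further bit doubles the supply. The second bound is due to Carstensen [5], who showed that a single unit of flow can produce $n^{\Omega(\log n)}$ extreme vectors; see also Mulmuley and Shah [11] and Gajjar and Radhakrishnan [8]. For shortest paths this is tight [9]. Carstensen [6] also gave exponential examples for parametric cuts. For the assignment problem, Hrubeš and Yehudayoff [10] obtain an upper bound $2^{O(n)}$.

These results leave two questions. The first is whether $2^{\Theta(n)}$ is the worst case for flows, or whether additional arcs can raise the growth rate. The second is whether, once the quasi-polynomial effect of shortest paths is exhausted, the number of extreme vectors is controlled by a fixed power of the supply.

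This paper answers both questions. First, the worst case is $(m/n)^{\Theta(n)}$ for fixed $q$ and $m\ge4n$ (Theorem 1). In the dense case we construct a network with $4K+2$ nodes and at least $K!$ extreme vectors. It has one source, one sink, nonnegative costs and no parallel arcs, and its second objective is the flow on a single arc. The same networks raise Zadeh's lower bound for successive shortest paths from exponential to factorial (Corollary 1). Second, no fixed power of the supply $S$ bounds the number of extreme vectors, even for transportation problems with $O(\log^2S)$ nodes. With $n$ nodes and $n^2\le S\le2^{n^{1/4}}$, the exponent of $S$ can be $\Omega(\log n/\log\log n)$ (Theorem 2 and Corollary 2).

The first result is tight up to the constant in the exponent. The second is a lower bound only, and it exceeds Carstensen's bound when $\log S$ grows faster than $\log n\log\log n$. Both constructions use very large costs and say nothing about typical instances; for randomly perturbed costs, see [4].

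The first construction uses Zadeh's device of reversing the flow through an inner network. What is new is that all its levels draw their terminals from a common pool, so that the counter runs through permutations. The second compensates a shift of the weight by terms that depend on a digit, as the constructions of [5, 11] do. What is new is that the nodes are placed on a grid of dimension $h$, and one circulation compensates all the arcs along a grid line. The capacities then grow by a constant factor only once every $h$ bits.

Section 2 introduces the certificates used in both constructions, and Section 3 proves the upper bound. Sections 4 and 5 treat density and supply, respectively, and Section 6 concludes.

## 2. Weighted sums and certificates

Let $G=(V,A)$ be a directed network with $n$ nodes and $m$ arcs, integer balances $b_i$, zero lower bounds, positive integer capacities $u_e$ and cost vectors $c_e=(c^1_e,\dots,c^q_e)\in\mathbb Z^q$. As in [16], antiparallel arcs are allowed and parallel arcs are not, except in the auxiliary networks of Section 5. Whenever a construction assigns capacity zero to an arc, that arc is omitted. The total supply is the sum of the positive balances. Logarithms are in base 2.

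Let $X\ne\emptyset$ be the set of integer feasible flows, let $c(x)=\sum_ec_ex_e$ and let $Y=c(X)$. An *extreme nondominated vector*, or *extreme vector*, is a vertex of $\operatorname{conv}(Y)+\mathbb R^q_{\ge0}$. Equivalently, it is the unique minimizer of $\mu\cdot y$ over $Y$ for all $\mu$ in a nonempty open set of positive weight vectors. The flow polytope is integral, so the continuous problem has the same extreme vectors. Appending zero objectives does not change their number, and it suffices to prove the lower bounds for $q=2$.

For $q=2$, a weight $\lambda>0$ and node potentials $d$, the reduced cost of $e=(i,j)$ is
$$\bar\gamma_e=c^1_e+\lambda c^2_e+d(i)-d(j).$$

**Definition 1** (Certificate). *A certificate is a triple $(\lambda,x,d)$, where $\lambda$ is a positive integer, $x\in X$ and $d\in\mathbb Z^V$, such that*
$$\bar\gamma_e>0\ \Rightarrow\ x_e=0,\qquad \bar\gamma_e<0\ \Rightarrow\ x_e=u_e,\qquad e\in A.\tag{1}$$
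*Two certificates are separated if some arc has a positive reduced cost in one of them and a negative reduced cost in the other.*

**Lemma 1** (Counting by certificates). *A biobjective instance with $N$ pairwise separated certificates has at least $N$ extreme vectors.*

*Proof.* Let $(\lambda,x,d)$ be a certificate. Every $x'\in X$ satisfies
$$(c^1+\lambda c^2)(x')-(c^1+\lambda c^2)(x)=\sum_{e\in A}\bar\gamma_e\,(x'_e-x_e),$$
and every term on the right is nonnegative by (1). Hence $x$ minimizes $c^1+\lambda c^2$, and every other minimizer satisfies (1) with the same reduced costs. In particular, no flow is optimal for the weights of two separated certificates.

For each certificate, the minimum of $y_1+\lambda y_2$ over $\operatorname{conv}(Y)+\mathbb R^2_{\ge0}$ is attained at an extreme vector. If two certificates gave the same vector, a flow with that vector would be optimal for both weights. $\square$

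Lemma 1 does not require the optimal flows to be unique, and it does not require a description of the frontier between the certified weights.

## 3. An upper bound

The following bound is an elementary count of bases.

**Proposition 1** (Upper bound). *Let $m\ge n$. An instance with $q$ objectives, at most $n$ nodes and at most $m$ arcs has at most $2m^{q-1}(\mathrm e\,m/n)^n$ extreme vectors.*

*Proof.* Let $y$ be an extreme vector. Choose $\mu$ for which $y$ is the unique minimizer, such that $\mu$ is not orthogonal to any nonzero cost vector of a cycle of $G$; cycles may traverse arcs in either direction. Let $x$ be an optimal flow for the costs $\mu\cdot c_e$, so that $c(x)=y$. There are optimal potentials and a maximal spanning forest $F$ whose arcs have reduced cost zero [1, Chapter 11].

For $e\notin F$, let $z_e\in\mathbb Z^q$ be the cost vector of the fundamental cycle of $e$, oriented along $e$. The reduced cost of $e$ is $\mu\cdot z_e$. If $z_e\ne0$, this number is nonzero and its sign determines $x_e$. Any two feasible flows satisfy
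$$c(x')-c(x)=\sum_{e\notin F}(x'_e-x_e)\,z_e .$$
Thus $y$ is determined by $F$ and by the signs of the numbers $\mu\cdot z_e$.

For a given $F$, the number of these sign patterns is at most the number of regions cut out of $\mathbb R^q$ by $m$ linear hyperplanes. This is at most $2\sum_{i<q}\binom{m-1}{i}\le2m^{q-1}$. The number of forests is at most $\sum_{i\le n}\binom mi\le(\mathrm e\,m/n)^n$. $\square$

## 4. The effect of density

### 4.1. The network

Let $K\ge2$ and $B\ge1$ be integers, and put
$$k=BK,\qquad C_j=(9K)^{j-1},\qquad W_j=(4K)^j .$$
The *levels* $1,\dots,k$ are divided into $B$ *blocks* of $K$ consecutive levels. Let $\kappa_j$ be the number of levels above $j$ in the block of $j$.

The network has nodes $s_j,t_j$ for $j=0,\dots,k$. In addition, every block has its own *pool* of $K$ pairs of nodes $v_p,\bar v_p$, $p=1,\dots,K$. For every level $j$ and every pair of the pool of its block, there are six arcs.

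| Type | Arcs | Cost $c^1$ | Capacity |
|---|---|---|---|
| entry | $(s_j,v_p)$, $(\bar v_p,t_j)$ | $4(K+p)C_j$ | $2W_j$ |
| cross | $(s_j,\bar v_p)$, $(v_p,t_j)$ | $(4(K+p)+2)C_j$ | $2W_j$ |
| link | $(v_p,s_{j-1})$, $(t_{j-1},\bar v_p)$ | $0$ | $W_j$ |

Level $j$ also has a *relief arc* $(s_{j-1},t_{j-1})$ with cost $c^1=0$ and capacity $\kappa_jW_j$. All these arcs have $c^2=0$. Finally, there is a *direct arc* $(s_k,t_k)$ with cost vector $(0,1)$ and capacity $W_{k+1}$. Node $s_k$ supplies $W_{k+1}$ units, node $t_k$ demands them, and all other balances are zero.

We denote this instance by $G_{K,B}$. It has $4k+2$ nodes and no parallel arcs. Since $\kappa_k=0$, it has at most $(6K+1)k$ arcs.

A *state* assigns an index $p_j\in\{1,\dots,K\}$ to every level, so that the indices in each block form a permutation. There are $(K!)^B$ states. At level $j$, an index $p$ of its block is

- *current* if $p=p_j$;
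- *taken* if $p=p_i$ for a level $i>j$ of the block;
- *free* if $p=p_i$ for a level $i<j$ of the block.

Exactly $\kappa_j$ indices are taken at level $j$, whatever the state.

Informally, level $j$ sends flow to the lower levels through its current pair. The free pairs with a smaller index have already been used, and their cross arcs have withdrawn that flow again. A taken pair disturbs level $j$ by a fixed amount, and the part of it that reaches $s_{j-1}$ is removed by the relief arc.

### 4.2. The potentials of a state

Fix a state. Put $H_0=0$ and $H_j=H_{j-1}+4(K+p_j)C_j$. By induction,
$$0\le H_{j-1}<C_j,\qquad H_j\ge4(K+1)C_j,\qquad j=1,\dots,k,\tag{2}$$
since $H_{j-1}<C_j$ gives $H_j<(8K+1)C_j\le C_{j+1}$. Let $\lambda=2H_k$ and
$$d(s_j)=-H_j,\quad d(t_j)=H_j,\quad d(v_{p_j})=-H_{j-1},\quad d(\bar v_{p_j})=H_{j-1},$$
where the pool nodes are those of the block of $j$. The direct arc has reduced cost zero, and the relief arc of level $j$ has reduced cost $-2H_{j-1}\le0$.

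**Lemma 2** (Signs of the reduced costs). *The reduced costs of the arcs of level $j$ with index $p$ have the following signs.*

| Index $p$ | Entry | Cross | Link |
|---|---|---|---|
| current | $=0$ | $>0$ | $=0$ |
| free, $p<p_j$ | $<0$ | $<0$ | $\ge0$ |
| free, $p>p_j$ | $>0$ | $>0$ | $\ge0$ |
| taken | $>0$ | $<0$ | $<0$ |

*Proof.* Let $p=p_i$, where $i$ is in the block of $j$, and put $\eta=H_{i-1}$. The two arcs of each type have the same reduced cost, namely
$$\begin{aligned}
\text{entry:}\quad&4(K+p)C_j-H_j+\eta&&=4(p-p_j)C_j-H_{j-1}+\eta,\\
\text{cross:}\quad&(4(K+p)+2)C_j-H_j-\eta&&=(4(p-p_j)+2)C_j-H_{j-1}-\eta,\\
\text{link:}\quad&H_{j-1}-\eta.
\end{aligned}$$
If $p$ is current, then $\eta=H_{j-1}<C_j$. If $p$ is free, then $0\le\eta\le H_{j-1}<C_j$. The right-hand expressions give the first three rows.

If $p$ is taken, then $\eta\ge H_j>H_{j-1}$, which gives the signs of the entry and link arcs. By (2), the reduced cost of the cross arcs is at most $(8K+2)C_j-2H_j\le-6C_j$. $\square$

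### 4.3. The flow of a state

Let $\nu_j$ be the number of free indices smaller than $p_j$ at level $j$. Define $g_1=0$ and, for $j=1,\dots,k$,
$$f_j=g_j+3\sum_{\substack{i<j\\ i\text{ in the block of }j}}W_i,\qquad g_{j+1}=f_j+2W_j(2\nu_j+\kappa_j).\tag{3}$$
The relief arcs are saturated, and the direct arc carries $W_{k+1}-g_{k+1}$. Each of the other arcs of level $j$ carries the following flow.

| Index $p$ | Entry | Cross | Link |
|---|---|---|---|
| current | $f_j$ | $0$ | $g_j$ |
| free, $p<p_j$ | $2W_j$ | $2W_j$ | $0$ |
| free, $p>p_j$ | $0$ | $0$ | $0$ |
| taken | $0$ | $2W_j$ | $W_j$ |

**Lemma 3** (Feasibility). *These values form a feasible integer flow $x$.*

*Proof.* The numbers $f_j$ and $g_j$ are nonnegative integers. Suppose that $g_j\le W_j$, as is the case for $j=1$. Since $3\sum_{i<j}W_i\le3W_j/(4K-1)\le W_j$, we have $f_j\le2W_j$. Since $\nu_j+\kappa_j\le K-1$,
$$g_{j+1}\le2W_j(2K-1)\le W_{j+1}.$$
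Hence all the bounds are respected.

Consider a node $v_p$ with $p=p_j$. At the higher levels of its block, $p$ is free, and the arcs of these levels have zero net flow at $v_p$. At level $j$, the net inflow is $f_j-g_j$. At each lower level $i$ of the block, $p$ is taken, and the net outflow is $3W_i$. The node is balanced by the first equation of (3).

By the second equation of (3), the entry and cross arcs leaving $s_j$ carry $g_{j+1}$ units in total. This also holds for $j=0$, where there are no such arcs. For $j<k$, the links of level $j+1$ bring $g_{j+1}+\kappa_{j+1}W_{j+1}$ units to $s_j$, and the relief arc removes $\kappa_{j+1}W_{j+1}$. Thus $s_j$ is balanced. Together with the direct arc, the outflow of $s_k$ is $W_{k+1}$.

Exchanging $s_j$ with $t_j$ and $v_p$ with $\bar v_p$, and reversing all arcs, preserves the network and the flow values. The remaining nodes therefore have the required balances as well. $\square$

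**Proposition 2** (Permutation counter). *The instance $G_{K,B}$ has at least $(K!)^B$ extreme vectors.*

*Proof.* A comparison of the last two tables shows that $(\lambda,x,d)$ is a certificate for every state. Consider two different states $(p_j)$ and $(p'_j)$. Let $j$ be the highest level at which they differ, and assume that $p_j<p'_j$.

The same indices are taken at level $j$ in both states. Hence $p=p_j$ is current in the first state, and it is free and smaller than $p'_j$ in the second. By Lemma 2, the cross arc $(s_j,\bar v_p)$ has a positive reduced cost in the first certificate and a negative one in the second. Lemma 1 applies. $\square$

### 4.4. The worst case

Let $E_q(n,m)$ be the largest number of extreme vectors of an instance with $q$ objectives, at most $n$ nodes, at most $m$ arcs and no parallel arcs.

**Theorem 1** (Density). *Let $q\ge2$, $n\ge10$ and $4n\le m\le n^2$. Then*
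$$\Big(\frac mn\Big)^{(n-2)/64}\ \le\ E_q(n,m)\ \le\ 2m^{q-1}\Big(\frac{\mathrm e\,m}{n}\Big)^{n}.$$
*In particular, $E_q(n,m)=(m/n)^{\Theta(n)}$ for fixed $q$. Moreover, $E_q(n,n^2)\ge\lfloor(n-2)/4\rfloor!$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, put
$$K=\min\Big\{\Big\lfloor\frac m{2n}\Big\rfloor,\Big\lfloor\frac{n-2}4\Big\rfloor\Big\}\ge2,\qquad B=\Big\lfloor\frac{n-2}{4K}\Big\rfloor\ge1.$$
Then $G_{K,B}$ has at most $n$ nodes and at most $(6K+1)n/4\le2Kn\le m$ arcs.

Both terms of the minimum are at least $m/(8n)$, so $m/n\le8K\le K^4$. Also $BK\ge(n-2)/8$ and $K!\ge K^{K/2}$. Proposition 2 therefore gives at least
$$K^{(n-2)/16}\ge(m/n)^{(n-2)/64}$$
extreme vectors. For $m=n^2$ we have $K=\lfloor(n-2)/4\rfloor$, which gives the last claim. $\square$

The construction also applies to the single-objective problem.

**Corollary 1** (Successive shortest paths). *Let $n\ge10$ and $4n\le m\le n^2$. There is a network with at most $n$ nodes, at most $m$ arcs, nonnegative costs and no parallel arcs on which the successive shortest path algorithm needs at least $(m/n)^{(n-2)/64}-1$ augmentations to compute a minimum cost maximum flow, however ties are broken. The largest possible number of distinct costs of its augmenting paths is $(m/n)^{\Theta(n)}$.*

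*Proof.* Take the instance used in Theorem 1, with $N$ extreme vectors, and delete its direct arc. Let $\varphi(v)$ be the least cost $c^1$ of an $s_k$–$t_k$ flow of value $v$ in the remaining network.

For every feasible value $v\le W_{k+1}$, the point $(\varphi(v),W_{k+1}-v)$ belongs to $\operatorname{conv}(Y)$. Every extreme vector has this form, because it is nondominated, and its value $v$ is not interior to a linear piece of $\varphi$ on this range. Hence $\varphi$ has at least $N-1$ distinct slopes. The algorithm maintains a flow of minimum cost for its current value [1, Section 9.7], so each slope is the cost of one of its augmenting paths.

For the upper bound, the cost of a simple residual path from the source to the sink is determined by its set of original arcs. There are at most $(\mathrm e\,m/n)^n$ such sets. $\square$

## 5. The effect of supply

In $G_{K,B}$ the second objective is the flow on one arc, so the number of extreme vectors is at most the supply plus one. We now distribute the second objective over many arcs. Until Section 5.3 we work with circulation instances, in which all balances are zero and parallel arcs and negative costs are allowed.

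### 5.1. Placed networks

Fix an integer $h\ge1$, put $K=2h$, and consider the grid $\{1,\dots,K\}^h$. An *$i$-line* is a set of $K$ grid points that differ only in coordinate $i$.

Suppose that every node $v$ has a *position* $\operatorname{pos}(v)$ in the grid; many nodes may share a position. An arc is *local* if its ends have the same position. It is an *$i$-arc* if their positions differ in coordinate $i$ and in no other. The *span* of such an arc is the set of grid points on the closed segment between these positions. An arc is *variable* if $c^2_e\ne0$, and *constant* otherwise.

**Definition 2** (Placed network). *A placed network is a biobjective circulation instance with positions such that every arc is local or an $i$-arc for some $i$, and every variable arc is local. For a grid point $p$, $L_0(p)$ is the total capacity of the variable arcs at $p$, and $L_i(p)$ is the total capacity of the $i$-arcs whose span contains $p$.*

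### 5.2. The doubling step

**Proposition 3** (Doubling). *Let $G$ be a placed network with $N\ge1$ pairwise separated certificates. Let $i\in\{1,\dots,h\}$, let $T$ be the set of arcs that are variable or $i$-arcs, and let $w$ be a positive multiple of $K$ with*
$$L(p):=L_0(p)+L_i(p)\le w\qquad\text{for every grid point }p.\tag{4}$$
*Then there is a placed network with $2N$ pairwise separated certificates such that*

(i) *at every grid point, $L_0$ increases by $w/K$, $L_i$ increases by at most $7w$, and the other loads do not change;*

(ii) *the additional arcs are $4|T|$ local constant arcs and at most $4K^{h+1}$ other arcs, all of capacity at most $w$.*

The idea is to repeat every certificate at a larger weight, with potentials that increase steeply in direction $i$. Only the arcs of $T$ are affected by this change. A switch in series with each of them restores its old reduced cost, and one circulation of value $w$ operates all the switches of an $i$-line.

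*Proof.* Choose an integer $\theta$ larger than the weights of all the given certificates. Choose a positive integer $\Lambda$ such that
$$\Lambda>|d(v)|+2\theta|c^2_e|\tag{5}$$
for all their potentials $d$, all nodes $v$ and all arcs $e$. Put $M=5K\Lambda$. Every node receives a *shift* $\pi$. For a node of $G$, it is $\pi(v)=4\Lambda\operatorname{pos}_i(v)$. New arcs have $c^2=0$ unless stated otherwise.

*Switches.* Let $e=(v,v')\in T$, and let $\alpha_e\le\beta_e$ be the $i$-th coordinates of the positions of its ends. Add a node $z_e$ with
$$\operatorname{pos}(z_e)=\operatorname{pos}(v),\qquad\pi(z_e)=\pi(v')-2\theta c^2_e,$$
and move the tail of $e$ from $v$ to $z_e$. The cost, capacity and span of $e$ do not change.

Denote the two nodes $v,z_e$ by $\mathrm{lo}_e,\mathrm{hi}_e$ in such a way that $J_e=\pi(\mathrm{hi}_e)-\pi(\mathrm{lo}_e)\ge0$. Add two *switch arcs* of capacity $u_e$: a first arc $(v,z_e)$ of cost $0$, and a second arc $(\mathrm{lo}_e,\mathrm{hi}_e)$ of cost $J_e$. An arc of $T$ is either constant or has $\alpha_e=\beta_e$, and in both cases
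$$|\pi(\mathrm{lo}_e)-4\Lambda\alpha_e|\le2\theta|c^2_e|,\qquad|\pi(\mathrm{hi}_e)-4\Lambda\beta_e|\le2\theta|c^2_e|.\tag{6}$$

*Line arcs.* The following is done for every $i$-line $p_1,\dots,p_K$, where $p_k$ has $i$-th coordinate $k$. For $k=1,\dots,K+1$ and every point $p$ of the line, add a *gate* $g_{k,p}$ with position $p$ and shift $4\Lambda k-2\Lambda$. The *main gates* are $g_k=g_{k,p_k}$ for $k\le K$ and $g_{K+1}=g_{K+1,p_K}$. Add the following arcs.

1. For every $e\in T$ on this line, with $p=\operatorname{pos}(z_e)$, a *feed* $(g_{\alpha_e,p},\mathrm{lo}_e)$ and a *drain* $(\mathrm{hi}_e,g_{\beta_e+1,p})$. Both have cost $\Lambda$ and capacity $u_e$.
2. For $k=1,\dots,K$, a *bypass* $(g_k,g_{k+1})$ of cost $\Lambda$ and capacity $w-L(p_k)$, which is nonnegative by (4).
3. For every point $p$ of the line, a *driver* $(g_{K+1,p},g_{1,p})$ with cost vector $(M\theta,-M)$ and capacity $w/K$.
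4. For every gate $g_{k,p}\ne g_k$, two *rails* of cost $0$. The capacity of $(g_k,g_{k,p})$ is the total capacity of the feeds and drivers leaving $g_{k,p}$. The capacity of $(g_{k,p},g_k)$ is the total capacity of the drains and drivers entering $g_{k,p}$.

The drivers are the only new variable arcs, and they are local. The switch arcs, feeds and drains are local, and the bypasses and rails are local or $i$-arcs. The result is therefore a placed network.

*Reduced costs.* Let $(\lambda,x,d)$ be a given certificate. Extend $d$ by $d(z_e)=d(v)$ for $e=(v,v')\in T$, and by $d=0$ on the gates. For $\varepsilon\in\{0,1\}$, consider the weight $\lambda+2\theta\varepsilon$ and the potentials $d+\varepsilon\pi$.

Every arc of $G$ keeps its old reduced cost. Indeed, an arc outside $T$ is constant and its ends have equal shifts. For $e\in T$, the change is $\varepsilon(2\theta c^2_e+\pi(z_e)-\pi(v'))=0$.

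The rails have reduced cost zero. The other line arcs have a positive reduced cost for $\varepsilon=0$ and a negative one for $\varepsilon=1$:

- For the feed and the drain of $e=(v,v')$, the reduced cost is at least $\Lambda-|d(v)|>0$ when $\varepsilon=0$. When $\varepsilon=1$, it is at most $-\Lambda+|d(v)|+2\theta|c^2_e|<0$, by (5) and (6).
- For a bypass, it is $\Lambda-4\Lambda\varepsilon$.
- For a driver, it is $M(\theta-\lambda)>0$ when $\varepsilon=0$, and $-M(\theta+\lambda)+4K\Lambda<0$ when $\varepsilon=1$.

*Flows.* Every arc of $G$ keeps its flow. The line arcs are all empty when $\varepsilon=0$ and all saturated when $\varepsilon=1$. The switch arcs of $e$ have the following reduced costs and flows.

| Case | First arc: $\bar\gamma$, flow | Second arc: $\bar\gamma$, flow |
|---|---|---|
| $\varepsilon=0$ | $0,\quad x_e$ | $J_e,\quad 0$ |
| $\varepsilon=1$, $\mathrm{lo}_e=v$ | $-J_e,\quad u_e$ | $0,\quad x_e$ |
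| $\varepsilon=1$, $\mathrm{lo}_e=z_e$ | $J_e,\quad 0$ | $0,\quad u_e-x_e$ |

Thus the bounds and conditions (1) hold on every arc. For $\varepsilon=0$, flow conservation is inherited from $x$.

For $\varepsilon=1$, the net flow from $\mathrm{lo}_e$ to $\mathrm{hi}_e$ on the switch arcs is larger by $u_e$ than for $\varepsilon=0$. This is exactly the amount brought by the feed and removed by the drain, so the old nodes and the nodes $z_e$ are balanced. The gates that are not main are balanced by the definition of the rails.

It remains to compare, for each line and each $k$, the flows entering and leaving the set of all gates $g_{k,p}$. For $k\ge2$ the inflow is $w-L(p_{k-1})+\sum_{\beta_e=k-1}u_e$, and for $k=1$ it is $w$. For $k\le K$ the outflow is $w-L(p_k)+\sum_{\alpha_e=k}u_e$, and for $k=K+1$ it is $w$. The sums run over the arcs of $T$ on the line. Since $L(p_k)=\sum_{\alpha_e\le k\le\beta_e}u_e$, the inflow and the outflow both equal
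$$w-\sum_{\alpha_e<k\le\beta_e}u_e .$$
Hence the main gates are balanced, and we have obtained $2N$ certificates.

Two of them with different values of $\varepsilon$ are separated by any driver. Two with the same value are separated by the arc of $G$ that separated the original certificates.

*Loads and size.* There is one new driver at every grid point, so $L_0$ increases by $w/K$. Consider the new $i$-arcs whose span contains $p_k$.

- At most two of them are bypasses, which contribute at most $2w$.
- Every driver of the line contributes its capacity to at most two rails, which gives at most $2w$.
- The feed of $e$ contributes $u_e$ to at most one rail, whose span lies between the coordinates $\alpha_e$ and $\beta_e$. The feeds give at most $L(p_k)\le w$.
- The drain of $e$ contributes $u_e$ to at most one rail, whose span lies between the coordinates $\alpha_e$ and $\beta_e+1$. The drains give at most $L(p_{k-1})+L(p_k)\le2w$, where $L(p_0)=0$.

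This proves (i).

Every arc of $T$ gives rise to four local constant arcs. Each of the $K^{h-1}$ lines has at most $2K+2K(K+1)\le4K^2$ bypasses, drivers and rails. Finally, the feeds leaving a gate and the drains entering a gate each have total capacity at most $w$, by (4). Drivers leave only gates with $k=K+1$, which have no feeds, and they enter only gates with $k=1$, which have no drains. All new capacities are therefore at most $w$, which proves (ii). $\square$

### 5.3. Cycling through the directions

A step in direction $i$ increases $L_i$ substantially, but this load does not enter condition (4) again until $h$ steps later.

**Theorem 2** (Supply). *For all integers $h,R\ge1$ there is a biobjective uncapacitated transportation problem with positive integer costs, at most $48h^2R^2(2h)^{h+1}$ nodes and total supply at most*
$$16h^2R^2(2h)^{h+2}\cdot16^R,$$
*that has at least $2^{hR}$ extreme vectors.*

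*Proof.* Start with the empty network and its trivial certificate of weight $1$. Perform $R$ rounds. In round $\rho$, apply Proposition 3 successively for $i=1,\dots,h$, always with $w=w_\rho=K\cdot16^\rho$.

We check (4). Before step $i$ of round $\rho$, direction $i$ has been used only in earlier rounds. Every round increases $L_0$ by at most $h/K=1/2$ times its value of $w$. Since $\sum_{\rho'<\rho}w_{\rho'}\le w_\rho/15$, part (i) gives
$$L_0(p)+L_i(p)\le\frac12\Big(w_\rho+\frac{w_\rho}{15}\Big)+7\,\frac{w_\rho}{15}=w_\rho .$$
All $D=hR$ steps can therefore be performed. By Lemma 1, the final circulation instance has at least $2^D$ extreme vectors.

By part (ii), every step has $|T|\le4(D-1)K^{h+1}$. The final number of arcs is thus
$$m'\le D\big(16(D-1)+4\big)K^{h+1}\le16D^2K^{h+1},$$
and all capacities are at most $K\cdot16^R$. After isolated nodes are deleted, there are at most $2m'$ nodes.

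We now remove the capacities by the standard transformation [1, Section 2.4]. Every node $v$ becomes a source whose supply is the total capacity of the arcs entering $v$. Every arc $e=(v,v')$ becomes a sink with demand $u_e$. This sink is served from $v$ at cost $c_e$ and from $v'$ at cost $0$. Sending $x_e$ units from $v$ and $u_e-x_e$ units from $v'$ defines a cost-preserving bijection between the circulations and the feasible transportation plans.

The new instance has no parallel arcs, at most $3m'$ nodes, and total supply $\sum_eu_e\le m'K\cdot16^R$. Adding the same large constant to all its costs makes them positive and only translates $Y$. $\square$

**Corollary 2** (No fixed power of the supply).

(i) *For every fixed integer $k\ge1$ and all sufficiently large $S$, some biobjective transportation problem with $O(\log^2S)$ nodes and total supply at most $S$ has at least $S^k$ extreme vectors.*

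(ii) *For all sufficiently large $n$ and all $S$ with $n^2\le S\le2^{n^{1/4}}$, some biobjective transportation problem with at most $n$ nodes and total supply at most $S$ has at least $S^{\log n/(40\log\log n)}$ extreme vectors.*

*Proof.* Apply Theorem 2 with $R=\lfloor(\log S)/8\rfloor$. Then $16^R\le\sqrt S$ and, for large $S$, $2^{hR}\ge S^{h/9}$.

For (i), take $h=9k$. The number of nodes is $O(\log^2S)$, and the supply is $O(\sqrt S\log^2S)$.

For (ii), take $h=\lfloor\log n/(4\log\log n)\rfloor$. For large $n$ we have $48h^2(2h)^{h+2}\le\sqrt n$, and $R^2\le\sqrt n$ by the upper bound on $S$. Hence there are at most $n$ nodes, and the supply is at most $n\sqrt S\le S$. Finally, $h/9\ge\log n/(40\log\log n)$ for large $n$. $\square$

In particular, no upper bound of the form $S^{O(1)}\,2^{o(\sqrt n)}$ holds: on the instances of part (i), the second factor is $S^{o(1)}$.

## 6. Conclusions

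Density and supply each enlarge the set of extreme nondominated vectors beyond the growth rates of the classical examples. For a fixed number of objectives and $m\ge4n$, the worst case is $(m/n)^{\Theta(n)}$. It is exponential on sparse networks and factorial on dense ones, and the same holds for the number of distinct path costs in the successive shortest path algorithm. In terms of the supply, the number of extreme vectors can exceed every fixed power of $S$, already on networks of polylogarithmic size.

We have not proved an upper bound matching Corollary 2. For polynomially bounded supplies, which include the assignment problem, our construction does not improve the bound $n^{\Omega(\log n)}$ inherited from shortest paths. A natural question is whether $(nS)^{O(\log n)}$ is an upper bound for every biobjective transportation problem. By Corollary 2, such a bound would be optimal in the range considered there, up to a factor $\log\log n$ in the exponent.

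## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] Y.P. Aneja, K.P.K. Nair, Bicriteria transportation problem, *Management Science* 25 (1979) 73–78.

[3] F. Bökler, M. Ehrgott, C. Morris, P. Mutzel, Output-sensitive complexity of multiobjective combinatorial optimization, *Journal of Multi-Criteria Decision Analysis* 24 (2017) 25–36.

[4] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, C. Rösner, Smoothed analysis of the successive shortest path algorithm, *SIAM Journal on Computing* 44 (2015) 1798–1819.

[5] P.J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, PhD thesis, University of Michigan, 1983.

[6] P.J. Carstensen, Complexity of some parametric integer and network programming problems, *Mathematical Programming* 26 (1983) 64–75.

[7] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, *ACM Transactions on Algorithms* 15(1) (2019), Article 5.

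[8] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, in: *Proceedings of FOCS 2019*; arXiv:1811.05115.

[9] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, PhD thesis, University of California, Berkeley, 1980.

[10] P. Hrubeš, A. Yehudayoff, Shadows of Newton polytopes, *Israel Journal of Mathematics* 256 (2023) 311–343.

[11] K. Mulmuley, P. Shah, A lower bound for the shortest path problem, *Journal of Computer and System Sciences* 63 (2001) 253–267.

[12] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544 (2025).

[13] A. Raith, M. Ehrgott, A two-phase algorithm for the biobjective integer minimum cost flow problem, *Computers & Operations Research* 36 (2009) 1945–1954.

[14] A. Raith, A. Sedeño-Noda, Finding extreme supported solutions of biobjective network flow problems: An enhanced parametric programming approach, *Computers & Operations Research* 82 (2017) 153–166.

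[15] G. Ruhe, Complexity results for multicriteria and parametric network flows using a pathological graph of Zadeh, *Zeitschrift für Operations Research* 32 (1988) 9–27.

[16] A. Sedeño-Noda, Solving the Multi-objective Integer Minimum Cost Flow Problem via Circulations, preprint, 2026.

[17] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* 5 (1973) 255–266.
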